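# Sharp Kullback–Leibler Bounds for Approximate Fractional Noises in Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural stochastic differential equations with fractional noise are simulated with a cheaper Gaussian substitute for the noise. For Hurst exponents in $(1/3,1/2)$, Tong et al. (2022) bound the Kullback–Leibler divergence between the two solution laws by a power $\theta<1/6$ of the divergence between the noises. We determine the optimal power for every $H\in(1/4,1/2)$. We assume smooth bounded coefficients, a regular initial density such as a Gaussian, and noises with independent coordinates whose increments satisfy a covariance bound of order $H$.

The optimal power is $1$ if all increment covariances are perturbed in the same direction. This covers the sparse sampler of Tong et al. when it is compared with exact sampling on the same grid. The optimal power is $2-1/(2H)$ if the two covariances are ordered, as for conditional means given inducing variables. For arbitrary pairs, the one-time marginals of the noises give no bound. The divergence between increments does, with optimal power $(8H-2)/(4H+1)$.

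## 1 Introduction

Stochastic differential equations (SDEs) with neural coefficients are flexible models for time series and for generation. Driving them by fractional noise adds memory and adjustable roughness. The increments of such a noise are correlated, so exact sampling is expensive and the noise $B$ is replaced by an approximation $\widehat B$. The density $p_t$ of the solution then changes to a density $\widehat p_t$.

Tong, Nguyen-Tang, Tran and Choi [18] build $\widehat B$ from a sparse Gaussian process (GP). They take a constant Hurst exponent $H\in(1/3,1/2)$ and assume

$$\mathbb E(\widehat B_{t+\tau}-\widehat B_t)^2\le L|\tau|^{1/\varrho}\tag{1}$$

for some $\varrho\in(1/(2H),3/2]$. Their Theorem 1 states that

$$\mathrm{KL}(\widehat p_t\|p_t)\le C\sup_s\mathrm{KL}(\widehat B_s\|B_s)^\theta\tag{2}$$

for $\theta<1/2-\varrho\alpha$, where $\alpha\in(1/3,1/(2\varrho))$. This exponent is always below $1/6$.

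In this paper we find the best exponent in (2) and identify which information about the noise is needed. We work with smooth bounded coefficients and a regular initial density (Assumption 1), and allow every $H\in(1/4,1/2)$. There are three contributions.

First, we prove a stability theorem for any two Gaussian noises in a class that is closed under conditioning and contains multifractional noise. The exponent is $(8H-2)/(4H+1)$, $2-1/(2H)$ or $1$, depending on how the covariances are related.

Second, we apply it to sparse GPs. Under (1), the sampler of [18] satisfies (2) with $\theta=1$ against exact sampling on its grid, uniformly in the step size. The conditional mean given $M$ equally spaced values of the noise gives a divergence $O(M^{2-8H})$.

Third, we show that none of the three exponents can be increased. We also show that (2) fails for general pairs of noises, and for general continuous positive initial densities.

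## 2 Related work

**Neural SDEs and sparse Gaussian processes** The argument of [18] combines the Lipschitz continuity of the rough path solution map, used as in [10], with the bounds of [2] for inducing-point methods [16]. We instead differentiate the solution density along a segment of covariances.

**Pathwise approximation** The theory of Gaussian rough paths is presented in [7]. Friz and Riedel [6] prove strong rates for coupled Gaussian approximations. For linear interpolation of fractional Brownian motion (fBm) they obtain every rate below $2H-1/2$. Gassiat and Klose [8] obtain lifts and rates from Besov regularity of the Cameron–Martin space. Our condition (4) is a hypothesis of this kind.

**Approximation in law** León, Liu and Tindel [14] prove every weak rate below $4H-1$ for a modified Euler scheme driven by fBm, for $H\in(1/3,1/2)$ and $C_b^4$ test functions. Huber [11] proves the sharp rate $4H-1$ for $H\in(1/4,1/2)$, for truncated expected signatures of linear interpolations. Inahama [13] studies the convergence of densities under linear interpolation.

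Each of these three works treats one discretization, and none bounds relative entropy. Theorem 1 compares two arbitrary noises of our class through their covariances alone. For conditional means, it gives the order $4H-1$ in total variation by Pinsker's inequality, for nonlinear equations and with no loss in the exponent.

## 3 Background

### 3.1 White noise

The time horizon is $[0,1]$, and $H\in(1/4,1/2)$ is fixed. The noise of [18] has independent coordinates of the form

$$B_t=\frac1{\Gamma(h(t)+1/2)}\int_0^t(t-s)^{h(t)-1/2}\,dW_s,\tag{3}$$

where $W$ is a Brownian motion. For an interval $I=[I^-,I^+]$ and a path $G$, write $G(I)=G_{I^+}-G_{I^-}$.

**Definition 1.** The class $\mathcal C(H,L)$ consists of the continuous centered Gaussian processes $G$ with $G_0=0$ and independent coordinates $G^j$ such that

$$\operatorname{Var}\Big(\sum_ic_iG^j(I_i)\Big)\le L\delta^{2H}\sum_ic_i^2\tag{4}$$

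for all $\delta\le1$, all real $c_i$, and all nonoverlapping intervals $I_i$ of length at most $\delta$.

Condition (4) is preserved when the covariance is decreased in the positive semidefinite order. The next lemma is proved in Appendix A.

**Lemma 1.** (a) If $h:[0,1]\to[H,1)$ is Lipschitz, then (3) belongs to $\mathcal C(H,L)$ for some $L$.

(b) If (4) holds for intervals with endpoints in a uniform grid, then the linear interpolation of $G$ on that grid belongs to $\mathcal C(H,9L)$.

### 3.2 Neural SDEs

We consider

$$dX_t=\mu(t,X_t)\,dt+\sum_{j=1}^m\sigma_j(t,X_t)\,dB^j_t,\qquad X_0\sim p_0,\tag{5}$$

in $\mathbb R^n$, with $X_0$ independent of $B$. The equation is understood in the geometric rough path sense, so $X$ is the limit of the solutions driven by linear interpolations of $B$. Replacing $B$ by $\widehat B$ gives $\widehat X$. The densities of $X_t$ and $\widehat X_t$ are $p_t$ and $\widehat p_t$.

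We call a smooth function *tempered* if it and each of its derivatives grow at most polynomially. We write $C_b^\infty$ for the smooth functions that are bounded together with each derivative.

**Assumption 1.** The coefficients $\mu,\sigma_j$ are in $C_b^\infty(\mathbb R\times\mathbb R^n)$. The function $\log p_0$ is tempered, and $p_0(x)$ decays faster than every power of $|x|$.

Nondegenerate Gaussian densities and their finite mixtures are admissible.

### 3.3 Sparse Gaussian processes

We use two approximations, both applied coordinatewise.

**Conditional mean** The inducing variables $u$ are any family of linear functionals of $B$, and $\widehat B_t=\mathbb E[B_t\mid u]$.

**Increment sampler** This is the method of [18], here with the exact covariance and with inducing locations on the solver grid. Let $I_i$ be the cells of a uniform grid of step $\eta$, and let $u$ consist of some of the increments $B(I_i)$. With independent standard normal variables $\xi_i$, set

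$$\widehat B(I_i)=\mathbb E[B(I_i)\mid u]+\operatorname{Var}(B(I_i)\mid u)^{1/2}\xi_i,\tag{6}$$

and interpolate linearly.

We compare (6) with $B^\eta$, the linear interpolation of $B$ on the same grid. This isolates the error of the sparse GP. Against $B$ itself, the right side of (2) would be infinite, because $\operatorname{Var}\widehat B_t/\operatorname{Var}B_t\to0$ as $t\to0$.

## 4 Approximating White Noises in Neural SDEs

This section states the stability theorem and applies it to the two approximations.

### 4.1 Measuring the error of the noise

For intervals $I,J\subset[0,1]$, put

$$\Delta^j(I,J)=\mathbb E[\widehat B^j(I)\widehat B^j(J)]-\mathbb E[B^j(I)B^j(J)],\qquad \varepsilon=\max_j\sup_{I,J}|\Delta^j(I,J)|.$$

We also use two divergences, the first of which appears in (2):

$$\mathcal K_1=\sup_t\mathrm{KL}(\widehat B_t\|B_t),\qquad \mathcal K_2=\sup_I\mathrm{KL}(\widehat B(I)\|B(I)).$$

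### 4.2 Convergence analysis

**Theorem 1** (Stability of solution laws). *Let $H\in(1/4,1/2)$ and $B,\widehat B\in\mathcal C(H,L)$, and let Assumption 1 hold. In each of the following cases,*

$$\sup_{t\le1}\mathrm{KL}(\widehat p_t\|p_t)\le C\varepsilon^{2\theta}\le C'\mathcal K^\theta.\tag{7}$$

| Case | Condition on each $\Delta^j$ | $\theta$ | $\mathcal K$ |
|---|---|---|---|
| (i) | none | $\theta_0=\dfrac{8H-2}{4H+1}$ | $\mathcal K_2$ |
| (ii) | positive or negative semidefinite | $\theta_1=2-\dfrac1{2H}$ | $\mathcal K_1$ |
| (iii) | $\Delta^j(I,J)\ge0$ for all $I,J$, or $\le0$ for all $I,J$ | $1$ | $\mathcal K_1$ |

*The constants depend only on $H,L,\mu,\sigma,p_0$. In case (iii), $\mathcal K_1$ may be replaced by $\mathrm{KL}(\widehat B_1\|B_1)$.*

*If both equations start instead from a fixed point $x$, then $|\mathbb E\varphi(\widehat X_t)-\mathbb E\varphi(X_t)|\le C_{x,\varphi}\,\varepsilon^\theta$ for every $\varphi\in C_b^\infty$.*

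The theorem involves only the laws of the noises and needs no coupling. It applies even when the two path laws are mutually singular, where the data processing inequality says nothing.

The proof has three steps.

1. Gaussian interpolation writes the derivative of the density as a sum of integrals $\iint_{s<t}\mathbb E[a_sb_t]\,\Delta^j(ds,dt)$.
2. We split the increments of $a$ and $b$ into an almost orthogonal family and a smaller remainder.
3. We estimate the integral scale by scale in Schatten norms. The constraint $s<t$ acts as a triangular truncation.

Appendix B contains the full argument.

### 4.3 Consequences for sparse Gaussian processes

**Corollary 2.** *Let $H\in(1/4,1/2)$, and let Assumption 1 hold.*

*(a) Let $B$ be (3) with $h\equiv H$, and let $\widehat B$ be the sampler (6). Assume (1) for some $\varrho\in[1/(2H),2)$. If $p^\eta_t$ is the density of the solution driven by $B^\eta$, then*

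$$\sup_t\mathrm{KL}(\widehat p_t\|p^\eta_t)\le C\,\mathrm{KL}(\widehat B_1\|B_1).$$

*The constant depends on the step size and the inducing set only through $L$ and $\varrho$ in (1).*

*(b) Let $B\in\mathcal C(H,L)$, for example (3) with a Lipschitz $h\ge H$, and let $\widehat B$ be a conditional mean. With $v_*=\max_j\sup_t\operatorname{Var}(B_t^j\mid u)$,*

$$\sup_t\mathrm{KL}(\widehat p_t\|p_t)\le Cv_*^{\,4-1/H}.$$

*For $u=(B_{k/M})_{k\le M}$, this is at most $CM^{2-8H}$.*

*Proof.* (a) Work with one coordinate, and put $H'=1/(2\varrho)\in(1/4,H]$. Write $\widehat B=\mathbb E[B^\eta\mid u]+Z$, where $Z$ is built from the $\xi_i$. By Lemma 1, $B^\eta$ and hence its conditional mean satisfy (4) with exponent $H'$. The process $Z$ has independent increments on the grid, with variances at most those of $\widehat B$. By (1) and Lemma 1(b), it also satisfies (4) with exponent $H'$. So $B^\eta,\widehat B\in\mathcal C(H',C)$.

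Let $R$ be the covariance function of $B$, and put $a=H-1/2<0$. For $0<s<t$ we have $\Gamma(a+1)^2R(s,t)=\int_0^sr^a(t-s+r)^a\,dr$. Hence

$$\Gamma(a+1)^2\,\partial_s\partial_tR(s,t)=as^at^{a-1}+a(1-a)\int_0^sr^a(t-s+r)^{a-2}\,dr<0.\tag{8}$$

Thus the covariance matrix $\Sigma$ of the grid increments has nonpositive off-diagonal entries. Conditioning on increment $k$ makes row and column $k$ zero. It changes every other off-diagonal entry to

$$\Sigma_{il}-\Sigma_{ik}\Sigma_{kl}/\Sigma_{kk}\le\Sigma_{il}.\tag{9}$$

By induction, the conditional covariance $\Sigma^u$ has nonpositive off-diagonal entries. The sampler changes $\Sigma$ by $\operatorname{diag}(\Sigma^u)-\Sigma^u$, which is entrywise nonnegative. Case (iii) applies, and $B^\eta_1=B_1$.

(b) Here $-\Delta^j$ is the increment covariance of $B^j-\widehat B^j$. So $\widehat B\in\mathcal C(H,L)$, and case (ii) applies with $\varepsilon\le4v_*$. For equally spaced values, $v_*\le LM^{-2H}$. ∎

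**Limitation** Assumption 1 is stronger than the hypotheses of [18], which are $C^4$ coefficients and a continuous positive $p_0$. Proposition 4 shows that some further condition on $p_0$ is necessary. We have not tried to minimize the number of derivatives. The errors of the numerical solver and of a quadrature of (3) are not treated.

## 5 Optimality Results

This section shows that Theorem 1 is sharp. The constructions are in Appendix C.

**Theorem 3** (Optimal exponents). *Fix $H\in(1/4,1/2)$. For each case of Theorem 1 there are a constant $L$, an equation satisfying Assumption 1, and a sequence of pairs of noises in $\mathcal C(H,L)$ belonging to that case, such that $0<\mathcal K\to0$ and*

$$\mathrm{KL}(\widehat p_1\|p_1)\ge c\,\mathcal K^\theta.$$

*In cases (i) and (ii), $m=2$ and $B$ is (3) with $h\equiv H$. In case (i), all the pairs have $\mathcal K_1=0$. In case (iii), $m=1$ and the pairs are as in Corollary 2(a).*

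The example for case (i) shows that (2) cannot hold for general pairs with any $\theta>0$. The example for case (ii) shows that the order in Corollary 2(b) is already forced by a single noise coordinate. If one coordinate is kept exact and the other is replaced by its conditional mean given any $M$ inducing variables, the divergence is at least $cM^{2-8H}$.

**Proposition 4** (Role of the initial density). *If $p_0$ is only assumed continuous and strictly positive, Corollary 2(a) is false, even with its right side replaced by $C\mathcal K_1^\theta$ for any $\theta>0$.*

## 6 Conclusion

For smooth equations with regular initial densities, the effect of replacing a noise in $\mathcal C(H,L)$ depends on the structure of the change in covariance. A change of one sign gives a linear bound between the divergences. A semidefinite change gives the power $2-1/(2H)$. A general change must be measured on increments and gives the power $(8H-2)/(4H+1)$. A natural next question is whether the same entropy bounds hold for a deterministic initial state under ellipticity.

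## A Proof of Lemma 1

(a) The kernel $f(t,r)$ of (3), extended by zero for $r\ge t$, satisfies $|f|\le C(t-r)^{H-1/2}$ and, almost everywhere, $|\partial_tf|\le C(t-r)^{H-3/2}$ for $r<t$.

First take nonoverlapping intervals $[s_i,t_i]$ with lengths in $(\delta/2,\delta]$, and put $f_i=f(t_i,\cdot)-f(s_i,\cdot)$. The restrictions of the $f_i$ to $[s_i-\delta,t_i]$ have squared $L^2$ norm at most $C\delta^{2H}$, and their supports have bounded overlap. The remaining parts $\tilde f_i$ satisfy

$$|\tilde f_i(r)|\le C\delta(s_i-r)^{H-3/2}\mathbf 1_{r<s_i-\delta}.$$

Hence $\int|\tilde f_i|\le C\delta^{H+1/2}$ and $\sum_i|\tilde f_i(r)|\le C\delta^{H-1/2}$. By Cauchy–Schwarz,

$$\int\Big(\sum_ic_i\tilde f_i\Big)^2\le\int\Big(\sum_ic_i^2|\tilde f_i|\Big)\Big(\sum_i|\tilde f_i|\Big)\le C\delta^{2H}\sum_ic_i^2.$$

This proves (4) for such families. For a general family, group the intervals by lengths in $(2^{-k-1}\delta,2^{-k}\delta]$ and sum the standard deviations over $k$.

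(b) Let $\eta$ be the step and $G^\eta$ the interpolation. Summing over grid cells $J$, we have $\sum_ic_iG^\eta(I_i)=\sum_Jd_JG(J)$ with $d_J=\sum_ic_i|I_i\cap J|/\eta$. Cauchy–Schwarz gives $\sum d_J^2\le(\delta/\eta)\sum c_i^2$. For $\delta\le\eta$ this proves (4), since $\eta^{2H}\delta/\eta\le\delta^{2H}$. For $\delta>\eta$, cut each $I_i$ into a grid interval and two pieces of length at most $\eta$, and use the triangle inequality. ∎

## B Proof of Theorem 1

From now on $\delta$ and $\ell$ range over $\{1,\frac12,\frac14,\dots\}$, and $\mathcal D_\delta$ is the partition of $[0,1]$ into intervals of length $\delta$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_{(r)}$ for the Schatten norm of a matrix, which is the $r$-norm of its singular values. By (4) and Cauchy–Schwarz, every coordinate of $G\in\mathcal C(H,L)$ satisfies

$$\big\|\big(\mathbb E[G^j(I)G^j(J)]\big)_{I\in\mathcal D_\delta,J\in\mathcal D_\ell}\big\|_{(\infty)}\le L(\delta\ell)^H.\tag{10}$$

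### B.1 Background on rough paths

Fix $\rho\in(3/2,2)$ with $1/\rho<H+1/4$, and fix $q\in(2\rho,4)$. Write $\|\cdot\|_{q;I}$ for the homogeneous $q$-variation norm of a rough path on $I$. We use four known results.

**(F1)** [7, Theorems 15.33 and 15.42]. Let $G$ be a continuous centered Gaussian process with independent coordinates, whose covariance has two-dimensional $\rho$-variation at most $K$. As the mesh tends to zero, the lifts of its linear interpolations converge in probability, in $q$-variation, to a rough path $\mathbf G$. Each moment of $\|\mathbf G\|_{q;[0,1]}$ is bounded in terms of $q,\rho,K$ and the dimension.

**(F2)** [4], [5, Lemmas 3 and 5, Corollary 2]. Suppose also that the Cameron–Martin space embeds in the paths of finite $4/3$-variation with norm at most $K$. Then $[0,1]$ can be cut into $\mathsf N$ intervals $I$ with $\|\mathbf G\|_{q;I}\le1$, where $\mathbb P(\mathsf N>k)\le Ce^{-ck^{3/2}}$. The constants have the same dependence as in (F1).

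**(F3)** [7, Proposition 11.11]. An equation $dY=V(Y)\,dz$ with $V\in C_b^\infty$ generates a flow of diffeomorphisms. On an interval $I$, each spatial derivative of the flow and of its inverse is bounded in terms of $\|\mathbf z\|_{q;I}$ and bounds on $V$ and its derivatives.

**(F4)** [7, Corollary 10.15]. If $V$ and its first three derivatives are bounded by $\nu$, and $\omega=\nu\|\mathbf z\|_{q;[s,t]}$, the step-three Euler estimate gives

$$|Y_t-Y_s-V(Y_s)(z_t-z_s)|\le C(\omega^2+\omega^4).$$

We treat the drift by adjoining the coordinate $G^0_t=t$. The resulting rough path has norm at most $C(\|\mathbf G\|_{q;I}+|I|)$ on $I$ [7, Section 9.4].

**Lemma 2.** *The hypotheses of (F1) and (F2) hold uniformly on $\mathcal C(H,L)$. Moreover, $\big\|\,\|\mathbf G\|_{q;I}\big\|_r\le C_r|I|^H$ for all $r<\infty$.*

*Proof.* The matrix in (10) has $(\delta\ell)^{-1}$ entries and rank at most $(\delta\ell)^{-1/2}$. Its entries therefore have $2$-norm at most $L(\delta\ell)^{H-1/4}$, and $\rho$-norm at most $L(\delta\ell)^{H+1/4-1/\rho}$.

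Up to its endpoints, every interval is a union of nonoverlapping dyadic intervals, at most two of each length. By continuity and Minkowski's inequality, the $\rho$-variation of the covariance is at most $4L\sum_{\delta,\ell}(\delta\ell)^{H+1/4-1/\rho}<\infty$.

A Cameron–Martin path $k$ of a coordinate, of norm one, satisfies $\sum_{I\in\mathcal D_\delta}k(I)^2\le L\delta^{2H}$ by duality from (4). The same decomposition bounds its $4/3$-variation by $2\sqrt L\sum_\delta\delta^{H-1/4}<\infty$.

Finally, the process $t\mapsto|I|^{-H}(G_{I^-+t|I|}-G_{I^-})$ belongs to $\mathcal C(H,L)$. Applying (F1) to it gives the last claim. ∎

### B.2 Regularity of functionals of the flow

Let $G\in\mathcal C(H,L)$ be linear between the points of a uniform grid. Write $G^j(I)=\langle e_I^j,\xi\rangle$ for $j\ge1$, where $\xi$ is a finite-dimensional standard Gaussian vector. Let $D$ be the gradient in $\xi$, and put $\|u\|_{1,r}=\|u\|_r+\||Du|\|_r$. Condition (4) and its dual read

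$$\Big|\sum_{I\in\mathcal D_\delta}c_Ie_I^j\Big|^2\le L\delta^{2H}|c|^2,\qquad\sum_{I\in\mathcal D_\delta}\langle v,e_I^j\rangle^2\le L\delta^{2H}|v|^2.\tag{11}$$

Let $V_0,\dots,V_m$ be $C_b^\infty$ vector fields on $\mathbb R^d$, and let $\Phi_t$ be the flow of $dY=\sum_{j=0}^mV_j(Y)\,dG^j$. Fix $y\in\mathbb R^d$ and put

$$\Xi_t=\big(\Phi_t,\nabla\Phi_t,\nabla^2\Phi_t,(\nabla\Phi_t)^{-1}\big)(y).$$

The variational equations have the form $d\Xi=\sum_j\mathcal V_j(\Xi)\,dG^j$ with tempered $\mathcal V_j$.

A *flow functional* is a process $u_t=\varphi(\Xi_t,\Xi_1)$ with $\varphi$ tempered. For such a process, $u^j_t=\nabla_1\varphi(\Xi_t,\Xi_1)\cdot\mathcal V_j(\Xi_t)$ is again a flow functional. The symbol $C_y$ denotes a bound $C(1+|y|)^K$, where $C$ and $K$ do not depend on $y$, $G$ or the grid.

**Lemma 3.** *We have $\sup_t|\Phi_t(y)-y|\le C\mathsf N$, where $\mathsf N$ has the tail in (F2). For every flow functional and every $2\le r<\infty$,*

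$$\|u_t\|_{1,r}\le C_y,\qquad\|u(I)\|_{1,r}\le C_y|I|^H,\qquad\Big\|u(I)-\sum_{j\ge1}u^j_{I^-}G^j(I)\Big\|_r\le C_y|I|^{2H}.$$

*Proof.* Following [12], let $\widetilde G$ be an independent copy of $G$, and let a dot denote the derivative in the direction $\widetilde G$. Given $G$, the variable $\dot u$ is centered Gaussian with variance $|Du|^2$. Hence $\||Du|\|_r\le\|\dot u\|_r$.

Put $\Theta=(\Xi,\dot\Xi)$, and consider the $C_b^\infty$ system

$$dY=V_0(Y)\,dt+\sum_{j\ge1}V_j(Y)\,(dG^j+\sin\zeta\;d\widetilde G^j),\qquad d\zeta=0.$$

Apart from $\Phi_t(y)$, the entries of $\Theta_t$ are polynomials in the first three derivatives of its flow and in its inverse Jacobian, taken at $(y,0)$.

Apply (F2) to $(G,\widetilde G)\in\mathcal C(H,L)$. On each of the $\mathsf N$ intervals, (F4) bounds the displacement and (F3) bounds the derivatives. This proves the first claim. By the chain rule it also gives

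$$\Lambda:=1+\sup_t|\Theta_t|\le|y|+Ce^{C\mathsf N}.$$

So every moment of $\Lambda$ is at most $C_y$.

The process $\Theta$ solves an equation driven by $(t,G,\widetilde G)$ with tempered vector fields. For each realization, cut these fields off outside the ball of radius $\Lambda$ and apply (F4) with $\nu\le C\Lambda^K$. Lemma 2 and Hölder's inequality give, for every $r$,

$$\|\Theta(I)\|_r\le C_y|I|^H,\qquad\Big\|\Xi(I)-\sum_{j\ge1}\mathcal V_j(\Xi_{I^-})G^j(I)\Big\|_r\le C_y|I|^{2H}.$$

The drift term has been absorbed using $|I|\le|I|^{2H}$. Both $u_t$ and $\dot u_t$ are tempered functions of $(\Theta_t,\Theta_1)$, so Taylor's formula finishes the proof. ∎

**Definition 2.** A path $a:[0,1]\to L^2$ is *$A$-regular* if $\|a_0\|_2\le A$, if $\|a(I)\|_2\le A|I|^H$ for all $I$, and if for each $\delta$ there is a splitting $a(I)=a'_I+a''_I$, $I\in\mathcal D_\delta$, with

$$\Big\|\sum_Ic_Ia_I'\Big\|_2\le A\delta^H|c|\quad\text{for all real vectors }c,\qquad\Big(\sum_I\|a_I''\|_2^2\Big)^{1/2}\le A\delta^{2H-1/2}.\tag{12}$$

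The splitting below is a one-step form of the Stratonovich–Skorohod conversion; see [3].

**Lemma 4.** *Let $g$ be tempered with $g(z)\le C(1+|z|)$, and put $F=\exp g(\Phi_1(y))$. For every flow functional $u$, the path $a_t=F^{1/2}u_t$ is $A$-regular with $A=C_y\|F\|_{4/3}^{1/2}$.*

*Proof.* Put $a^j_t=F^{1/2}u^j_t$, so that $Da^j_t=F^{1/2}(Du_t^j+\frac12u_t^jD\log F)$. Note that $\log F$ is a flow functional, and that $\|F^{1/2}w\|_2\le\|F\|_{4/3}^{1/2}\|w\|_8$ for every random variable $w$. Lemma 3 therefore gives the first two conditions of Definition 2, together with

$$\|a^j_t\|_{1,2}\le A,\qquad\|a^j(I)\|_{1,2}\le A|I|^H,\qquad\Big\|a(I)-\sum_{j\ge1}a^j_{I^-}G^j(I)\Big\|_2\le A|I|^{2H}.\tag{13}$$

Define

$$a_I'=\sum_{j\ge1}\big(a^j_{I^-}G^j(I)-\langle Da^j_{I^-},e_I^j\rangle\big).$$

Then $\sum_Ic_Ia_I'$ is the Gaussian divergence of the random vector $v=\sum_{j,I}c_Ia^j_{I^-}e_I^j$. Its second moment is at most $\mathbb E|v|^2+\mathbb E\|Dv\|_{(2)}^2$ by [15, Proposition 1.3.1]. Apply the first inequality in (11) to $v$ and to each partial derivative of $v$. By (13), the result is at most $CA^2\delta^{2H}|c|^2$.

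The rest $a_I''$ is the remainder in (13) plus $\sum_j\langle Da^j_{I^-},e^j_I\rangle$. The remainders satisfy the second bound in (12). For the other term, let $I_\ell\in\mathcal D_\ell$ be the ancestor of $I$ and write

$$Da^j_{I^-}=Da_0^j+\sum_{\delta\le\ell<1}\big(Da^j_{I_\ell^-}-Da^j_{I_{2\ell}^-}\big).$$

The summand at scale $\ell$ depends on $I$ only through $I_\ell$ and has $L^2$ norm at most $A\ell^H$. Apply the second inequality in (11) inside each of the $1/\ell$ ancestors. Minkowski's inequality then gives

$$\Big(\sum_I\|\langle Da^j_{I^-},e_I^j\rangle\|_2^2\Big)^{1/2}\le CA\delta^H\sum_{\ell\ge\delta}\ell^{H-1/2}\le CA\delta^{2H-1/2}.\qquad∎$$

### B.3 A bilinear estimate

Take two processes in $\mathcal C(H,L)$ that are linear on the same uniform grid, and fix one coordinate. Then $\Delta(I,J)=\int_I\int_J\kappa$ for a bounded symmetric step function $\kappa$. Define

$$\tau(a,b)=\iint_{s<t}\mathbb E[a_sb_t]\,\kappa(s,t)\,ds\,dt.$$

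We use Macaev's theorem on triangular truncation [9, Chapter III]. For $1<r<\infty$, keeping only the strictly upper triangular entries of a square matrix increases $\|\cdot\|_{(r)}$ by at most a factor $C_r$, whatever the size of the matrix.

**Lemma 5.** *In each case of Theorem 1, $|\tau(a,b)|\le CA^2\varepsilon^\theta$ for all $A$-regular paths $a,b$. The constant depends only on $H$ and $L$.*

*Proof.* Take $A=1$. In case (iii), $\iint|\kappa|=|\Delta([0,1],[0,1])|\le\varepsilon$, which suffices. In the other cases, note that $\varepsilon\le2L$ and $\theta_0<\theta_1$. So terms of size $C\varepsilon^{\theta_1}$ are acceptable in both.

**Step 1: decomposition into scales.** Let $a^\delta$ be the step function equal to $a_{I^-}$ on $I\in\mathcal D_\delta$, and put $a^2=0$. Write $a^\delta-a^{2\delta}=\sum_{I\in\mathcal D_\delta}\alpha_I\mathbf 1_I$. Thus $\alpha_{[0,1]}=a_0$. For $\delta<1$, the coefficient $\alpha_I$ is zero if $I$ is a left child, and otherwise it is the increment of $a$ over the left sibling of $I$.

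Hence $\|\alpha_I\|_2\le\delta^H$, and there is a splitting $\alpha_I=\alpha'_I+\alpha_I''$ satisfying (12). Define $\beta_J=\beta_J'+\beta_J''$ from $b$ in the same way. Since $a^\delta\to a$ and $b^\delta\to b$ uniformly in $L^2$, it is enough to bound $\sum_{\delta,\ell}|\tau_{\delta\ell}|$, where

$$\tau_{\delta\ell}=\sum_{I\in\mathcal D_\delta,\,J\in\mathcal D_\ell}\mathbb E[\alpha_I\beta_J]\iint_{I\times J}\mathbf 1_{s<t}\,\kappa(s,t)\,ds\,dt.$$

We use only the stated bounds on the coefficients. Reflecting time and exchanging $\alpha$ with $\beta$, we may therefore assume $\delta\le\ell$. A pair contributes only if $I\subset J$ or if $I$ lies to the left of $J$.

**Step 2: nested pairs.** For $I\subset J$, the double integral equals $c_I=\frac12\Delta(I,I)+\Delta(I,[I^+,J^+])$. We claim that the vector $c=(c_I)_{I\in\mathcal D_\delta}$ satisfies

$$|c|\le C\delta^{-1/2}\min(\varepsilon,\delta^{2H}).\tag{14}$$

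The bound with $\varepsilon$ is immediate, and $|\Delta(I,I)|\le C\delta^{2H}$. The interval $[I^+,J^+]$ is the union of the right siblings $K^*$ of the dyadic left children $K$ with $I\subset K\subsetneq J$. For the left children of a fixed length $\ell'$, (10) gives

$$\sum_K\sum_{I\subset K}\Delta(I,K^*)^2\le C(\delta\ell')^{2H}/\ell'.$$

Summing square roots over $\ell'\ge\delta$ gives $C\delta^{2H-1/2}$, which proves (14).

By (12) and Cauchy–Schwarz, the nested pairs contribute at most

$$\sum_J\|\beta_J\|_2\Big\|\sum_{I\subset J}c_I\alpha_I\Big\|_2\le\ell^H|c|\big(\delta^H\ell^{-1/2}+\delta^{2H-1/2}\big).$$

By (14), the sum over $\ell\ge\delta$ is at most $C\min(\varepsilon\delta^{2H-1},\delta^{4H-1})$. Splitting at $\delta^{2H}=\varepsilon$, the sum over $\delta$ is at most $C\varepsilon^{\theta_1}$.

**Step 3: the matrices for separated pairs.** Let $\mathbf D=(\Delta(I,J))_{I\in\mathcal D_\delta,J\in\mathcal D_\ell}$. Let $\mathbf U$ keep the entries of $\mathbf D$ with $I$ to the left of $J$ and set the others to zero. Both matrices have rank at most $1/\ell$.

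Order the disjoint union of $\mathcal D_\delta$ and $\mathcal D_\ell$ from left to right, placing each $J$ just before its subintervals. After padding with zeros, $\mathbf U$ is the strictly upper triangular part of $\mathbf D$. Hence $\|\mathbf U\|_{(r)}\le C_r\|\mathbf D\|_{(r)}$ for $1<r<\infty$.

Put $w=\sqrt{\delta\ell}$ and $z=\delta/\ell\le1$, so that $1/\ell=\sqrt z/w$. By (10) and the definition of $\varepsilon$,

$$\|\mathbf D\|_{(\infty)}\le Cw^{2H},\qquad\|\mathbf D\|_{(2)}\le C\min\big(\varepsilon/w,\;w^{2H}\ell^{-1/2}\big).\tag{15}$$

In case (ii), $\pm\Delta(I,J)=\langle f_I,f_J\rangle$ for Hilbert space vectors with $|f_I|^2\le\varepsilon$. So $\mathbf D$ is a product of two operators with Hilbert–Schmidt norms at most $\sqrt{\varepsilon/\delta}$ and $\sqrt{\varepsilon/\ell}$. In that case

$$\|\mathbf D\|_{(1)}\le\varepsilon/w.\tag{16}$$

Now split the matrix $(\mathbb E[\alpha_I\beta_J])$ into four parts. By (12):

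- $(\mathbb E[\alpha'_I\beta_J'])$ has operator norm at most $w^{2H}$;
- $(\mathbb E[\alpha''_I\beta_J'])$ and $(\mathbb E[\alpha'_I\beta_J''])$ have Hilbert–Schmidt norm at most $\delta^{2H-1/2}\ell^H$, where we use $\delta\le\ell$ for the second;
- $(\mathbb E[\alpha''_I\beta_J''])$ has trace norm at most $w^{4H-1}$.

By trace duality, the separated pairs contribute at most $T_1+2T_2+T_3$, where

$$T_1=w^{2H}\|\mathbf U\|_{(1)},\qquad T_2=\delta^{2H-1/2}\ell^H\|\mathbf U\|_{(2)},\qquad T_3=w^{4H-1}\|\mathbf U\|_{(\infty)}.$$

**Step 4: the terms $T_2$ and $T_3$.** Put

$$\gamma=6H-1-(2H+1)\theta_1=\frac{(1-2H)^2}{2H}>0.$$

A weighted geometric mean of the two Hilbert–Schmidt bounds in (15) gives

$$T_2\le C\delta^{2H-1/2}\ell^H(\varepsilon/w)^{\theta_1}(w^{2H}\ell^{-1/2})^{1-\theta_1}=C\varepsilon^{\theta_1}\delta^{\gamma/2}.$$

Next,

$$\|\mathbf U\|_{(\infty)}\le\|\mathbf U\|_{(2/\theta_1)}\le C\|\mathbf D\|_{(2/\theta_1)}\le C\|\mathbf D\|_{(2)}^{\theta_1}\|\mathbf D\|_{(\infty)}^{1-\theta_1}.$$

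Hence $T_3\le C\varepsilon^{\theta_1}w^\gamma\le C\varepsilon^{\theta_1}\delta^{\gamma/2}$. Both bounds sum to $C\varepsilon^{\theta_1}$ over all pairs $\delta\le\ell$.

**Step 5: the main term $T_1$.** For fixed $z$, the variable $w$ runs through a geometric sequence of ratio $1/2$. The rank bound gives $\|\mathbf U\|_{(1)}\le\ell^{-1/2}\|\mathbf D\|_{(2)}$, so by (15),

$$T_1\le Cz^{1/4}\min\big(\varepsilon w^{2H-3/2},\;w^{4H-1}\big).\tag{17}$$

Splitting at $w^{2H+1/2}=\varepsilon$, the sum over $w$ is at most $Cz^{1/4}\varepsilon^{\theta_0}$. Summing over $z$ proves case (i).

In case (ii), (17) shows that the terms with $w^{2H}\le\varepsilon$ sum to at most $C\varepsilon^{\theta_1}$. For the others, fix $\vartheta\in(\theta_1,1)$. The rank bound, triangular truncation and interpolation give

$$\|\mathbf U\|_{(1)}\le\ell^{\vartheta-1}\|\mathbf U\|_{(1/\vartheta)}\le C\ell^{\vartheta-1}\|\mathbf D\|_{(1)}^\vartheta\|\mathbf D\|_{(\infty)}^{1-\vartheta}.$$

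By (15) and (16),

$$T_1\le Cz^{(1-\vartheta)/2}\,\varepsilon^\vartheta\,w^{2H(\theta_1-\vartheta)}.$$

The sum over $w^{2H}>\varepsilon$ and then over $z$ is at most $C\varepsilon^{\theta_1}$. ∎

### B.4 Gaussian interpolation

Take the two processes of Section B.3 to be independent, and call them $G$ and $\widehat G$. For $\lambda\in[0,1]$, the process $\sqrt{1-\lambda}\,G+\sqrt\lambda\,\widehat G$ belongs to $\mathcal C(H,L)$. Let $F_\lambda$ be the variable $F$ of Lemma 4 for this driver.

**Lemma 6.** *For $0<\lambda<1$, we have $|\partial_\lambda\mathbb EF_\lambda|\le C_y\,\varepsilon^\theta\,\|F_\lambda\|_{4/3}$.*

*Proof.* The variable $F$ is a smooth function of finitely many grid increments. By Gronwall's inequality, it and its derivatives grow at most exponentially in them. The Gaussian interpolation formula [17, Section 1.3] gives

$$\partial_\lambda\mathbb EF_\lambda=\frac12\sum_{j}\sum_{I,J}\Delta^j(I,J)\,\mathbb E[\partial_{j,I}\partial_{j,J}F_\lambda].\tag{18}$$

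Here $I,J$ are grid cells, and $\partial_{j,I}$ differentiates in the increment of coordinate $j$ over $I$.

We compute the Hessian by variation of constants, as in [1]. Fix $j$. Define the vector field $P_t=(\nabla\Phi_t)^{-1}V_j\circ\Phi_t$ and the function $\Upsilon=e^g\circ\Phi_1$. Add $\zeta k$ to coordinate $j$ of the driver, where $k$ is piecewise linear. The solution becomes $\Phi_t(y_t)$, where $dy_t=\zeta P_t(y_t)\,dk_t$ and $y_0=y$. Expanding $\Upsilon(y_1)$ twice, with vector fields acting as derivations, gives

$$\partial_\zeta^2\big|_{\zeta=0}F=2\iint_{s<t}(P_sP_t\Upsilon)(y)\,dk_s\,dk_t.$$

We have $(P_sP_t\Upsilon)(y)=\sum_{i=1}^da_s^{ij}b_t^{ij}$, where

$$a_s^{ij}=F^{1/2}P_s^i(y),\qquad b_t^{ij}=F^{-1/2}\partial_i(P_t\Upsilon)(y).$$

By the chain rule, each of these is $F^{1/2}$ times a flow functional. After polarization, (18) becomes $\sum_{i,j}\tau^j(a^{ij},b^{ij})$, where $\tau^j$ is the form associated with $\Delta^j$. Lemmas 4 and 5 finish the proof. ∎

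### B.5 End of the proof

**Reduction to piecewise linear noises.** Fix $t\in(0,1]$, and replace both noises by their linear interpolations on a uniform grid of $[0,t]$. Each increment of an interpolation is a convex combination of differences of grid values, so $\varepsilon$ does not increase. Conditions (ii) and (iii) are preserved. Rescaling $[0,t]$ to $[0,1]$, with or without reversing time, also preserves these properties. By Lemma 1(b), the resulting processes lie in $\mathcal C(H,9L)$.

As the mesh tends to zero, the solutions converge in probability by (F1) and the continuity of the solution map. The divergence is jointly lower semicontinuous under weak convergence. It therefore suffices to prove the bounds in terms of $\varepsilon$ for the interpolations, uniformly in the grid.

**Test functions.** Apply Lemma 6 to the rescaled equation (5), with time as an extra state variable and $g=\log(1+\|\varphi\|_\infty+\varphi)$. Integrating over $\lambda$ proves the last assertion of the theorem.

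**Densities.** We run the equation backward, with driver $r\mapsto B_{t-tr}-B_t$. For the state $(r,x,l)\in\mathbb R\times\mathbb R^n\times\mathbb R$, take

$$V_0=(1,-t\mu,-t\operatorname{div}\mu),\qquad V_j=(0,\sigma_j,\operatorname{div}\sigma_j),\qquad g(r,x,l)=\log p_0(x)+l,$$

with the coefficients evaluated at $(t-tr,x)$. The bounds on these fields are uniform in $t$. Start from $y=(0,x,0)$. At time one, the second component is the inverse flow of (5) at $x$. By Liouville's formula, the third is the logarithm of its Jacobian determinant. So $p^\lambda(x):=\mathbb EF_\lambda$ satisfies $p^0=p_t$ and $p^1=\widehat p_t$.

Assumption 1 and the bound $|\Phi_1(y)-y|\le C\mathsf N$ give, for every $k$,

$$\|F_\lambda\|_2\le C_k(1+|x|)^{-k},\qquad\log p^\lambda(x)\ge\mathbb E\log F_\lambda\ge-C(1+|x|)^K.\tag{19}$$

Since $\|F_\lambda\|_{4/3}\le\|F_\lambda\|_1^{1/2}\|F_\lambda\|_2^{1/2}$, Lemma 6 yields $|\partial_\lambda\sqrt{p^\lambda(x)}|\le C_y\varepsilon^\theta\|F_\lambda\|_2^{1/2}$. Integrating over $\lambda$ and using (19), we obtain for every $k$

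$$\big|\sqrt{\widehat p_t(x)}-\sqrt{p_t(x)}\big|\le C_k\,\varepsilon^\theta(1+|x|)^{-k},\qquad\Big|\log\frac{\widehat p_t(x)}{p_t(x)}\Big|\le C(1+|x|)^K.\tag{20}$$

We pass from Hellinger distance to relative entropy with a logarithmic factor, in the spirit of [19]. For all $a,b>0$,

$$a\log(a/b)-a+b\le C\big(1+|\log(a/b)|\big)(\sqrt a-\sqrt b)^2,$$

as one checks from the limits $a/b\to0,1,\infty$. Integrating this with (20) gives $\mathrm{KL}(\widehat p_t\|p_t)\le C\varepsilon^{2\theta}$.

**From $\varepsilon$ to $\mathcal K$.** We return to the original noises. For variances $v,\widehat v\in(0,L]$ and $r=\widehat v/v$,

$$\mathrm{KL}\big(\mathcal N(0,\widehat v)\,\|\,\mathcal N(0,v)\big)=\frac{r-1-\log r}2\ge\frac{(r-1)^2}{4\max(r,1)^2}\ge\frac{(\widehat v-v)^2}{4L^2}.$$

The resulting bound is trivial if a variance vanishes. Hence $|\Delta^j(I,I)|\le2L\sqrt{\mathcal K_2}$ for every $I$, and $|\Delta^j(I,I)|\le2L\sqrt{\mathcal K_1}$ for $I=[0,t]$.

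In case (i), polarization gives $\varepsilon\le2\max_j\sup_I|\Delta^j(I,I)|$. In case (ii), Cauchy–Schwarz gives $\varepsilon\le4\max_j\sup_t|\Delta^j([0,t],[0,t])|$. In case (iii), $\varepsilon=\max_j|\Delta^j([0,1],[0,1])|$. So $\varepsilon^2\le C\mathcal K$ in all three cases, and in case (iii) only time one is needed. ∎

## C Proofs of Theorem 3 and Proposition 4

Throughout, $B$ is (3) with $h\equiv H$, and $R$ is the covariance function of one coordinate. The increment variance $v(s,t)$ of a coordinate is continuous and is at least $c|t-s|^{2H}$. Small oscillating perturbations of fBm are also used in [11], to bound the error of expected signatures from below.

### C.1 A test equation and test paths

For cases (i) and (ii), take $X_0\sim\mathcal N(0,I_3)$ and

$$dX^1=dB^1,\qquad dX^2=\cos(X^1)\,dB^2,\qquad dX^3=\sin(X^1)\,dB^2.$$

Put $\mathcal I=\int_0^1e^{iB^1_t}\,dB^2_t$, and define $\widehat{\mathcal I}$ likewise. By the first bound of Lemma 3, all moments of $\mathcal I$ and $X_1$ are bounded uniformly over $\mathcal C(H,L)$, and their piecewise linear approximations converge in every $L^r$.

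For $\varphi(x)=x_2^2+x_3^2$ we have $\mathbb E\varphi(X_1)=2+\mathbb E|\mathcal I|^2$. Apply Cauchy–Schwarz to $\int\varphi\,(\widehat p_1-p_1)$, and use $\int(\sqrt{\widehat p_1}-\sqrt{p_1})^2\le\mathrm{KL}(\widehat p_1\|p_1)$. This gives

$$\mathrm{KL}(\widehat p_1\|p_1)\ge c\big(\mathbb E|\widehat{\mathcal I}|^2-\mathbb E|\mathcal I|^2\big)^2.\tag{21}$$

For $f\in C_c^\infty(0,1)$, let $f^\sharp$ be its Riemann–Liouville derivative of order $H+1/2$. It vanishes to the left of the support of $f$. Writing $W^j(\cdot)$ for the Wiener integral, we have $\mathbb E[B^j_tW^j(f^\sharp)]=f(t)$. Plancherel's theorem and Hölder's inequality give $\|f^\sharp\|_2\le\|f\|_2^{1/2-H}\|f'\|_2^{1/2+H}$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$, and put $\psi=\phi'$. For $0\le k<3N$, let $\phi_k(t)=\phi(3Nt-k)$ and $\psi_k(t)=\psi(3Nt-k)$. Then

$$\Big\|\sum_kc_k\phi_k^\sharp\Big\|_2+\Big\|\sum_kc_k\psi_k^\sharp\Big\|_2\le CN^H|c|.\tag{22}$$

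### C.2 Case (i)

Let $N$ be a power of two, and let $(O_{kl})_{0\le k,l<N}$ be a Hadamard matrix. Its entries are $\pm1$ and its operator norm is $\sqrt N$. Put $b=c_0N^{-2H-1/2}$ and

$$S_0(s,t)=b\sum_{k,l}O_{kl}\big(\phi_k(s)\phi_{2N+l}(t)+\psi_k(s)\psi_{2N+l}(t)\big),\qquad S(s,t)=S_0(s,t)+S_0(t,s).$$

For a finitely supported signed measure $\nu$, duality in (22) gives

$$\sum_k\big(\nu(\phi_k)^2+\nu(\psi_k)^2\big)\le CN^{2H}\iint R\,d\nu\,d\nu.$$

Hence $|\iint S\,d\nu\,d\nu|\le Cc_0\iint R\,d\nu\,d\nu$. For a small fixed $c_0$, the function $R+S$ is therefore a covariance dominated by $2R$. In particular it satisfies (4) uniformly in $N$.

Consider the three noises $\widehat B$ in which the first, the second, or both coordinates have covariance $R+S$ in place of $R$. Since $S(t,t)=0$, they have $\mathcal K_1=0$, and the modified increment variance is $v-2S$. Since $|S|\le Cb$ and $S$ vanishes for $|t-s|<1/3$, they have $0<\mathcal K_2\le CN^{-4H-1}$.

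Let $\Psi(R_1,R_2)$ be the value of $\mathbb E|\mathcal I|^2$ when the coordinates have covariances $R_1,R_2$. For piecewise linear noises it equals $\iint e^{-v_1/2}\,\partial_s\partial_tR_2$, where $v_1$ is the increment variance of $R_1$. As $S$ is smooth, passing to the limit gives

$$\Psi(R_1,R+S)-\Psi(R_1,R)=\iint e^{-v_1/2}\,\partial_s\partial_tS.$$

Therefore

$$\Psi(R+S,R+S)-\Psi(R+S,R)-\Psi(R,R+S)+\Psi(R,R)=\iint e^{-v/2}(e^S-1)\,\partial_s\partial_tS.\tag{23}$$

The function $S$ is supported on $2N^2$ squares of side $1/(3N)$. On each of them it equals $\pm b\chi$ in rescaled coordinates, where $\chi=\phi\otimes\phi+\psi\otimes\psi$. Integration by parts gives

$$\iint\chi\,\partial_1\partial_2\chi=\Big(\int\phi\psi'\Big)^2+\Big(\int\psi\phi'\Big)^2=2\|\phi'\|_2^4>0.$$

The weight $e^{-v/2}$ is uniformly continuous and bounded below, and $e^S-1=S+O(b^2)$. So for large $N$, each square contributes at least $cb^2$ to (23). The total is at least $cN^{1-4H}$.

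At least one of the three noises therefore changes $\Psi$ by $cN^{1-4H}/3$ or more. For that noise, (21) gives

$$\mathrm{KL}(\widehat p_1\|p_1)\ge cN^{2-8H}\ge c\,\mathcal K_2^{\theta_0}.\qquad∎$$

### C.3 Case (ii)

Let $\mathcal G$ be generated by any $M$ Wiener integrals of $W^2$, possibly together with $W^2|_{[0,2/3]}$. Let $\Pi$ be the corresponding orthogonal projection of $L^2[0,1]$. Put $\widehat B=(B^1,\mathbb E[B^2\mid\mathcal G])$. Then $\widehat{\mathcal I}=\mathbb E[\mathcal I\mid W^1,\mathcal G]$, since this holds for the interpolations. Hence

$$\mathbb E|\mathcal I|^2-\mathbb E|\widehat{\mathcal I}|^2=\|\mathcal I-\widehat{\mathcal I}\|_2^2.$$

Define the bilinear form $Q(f,g)=\mathbb E[\operatorname{Im}\mathcal I\cdot W^1(f)W^2(g)]$. The same form for $\widehat{\mathcal I}$ is $\widehat Q(f,g)=Q(f,\Pi g)$. By Bessel's inequality, the Hilbert–Schmidt norm of $Q-\widehat Q$ is at most $\|\mathcal I-\widehat{\mathcal I}\|_2$.

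Take $N=2M$ and $2N\le k,l<3N$. Gaussian integration by parts for the interpolations gives, in the limit,

$$Q(\psi_k^\sharp,\phi_l^\sharp)=\int_0^1e^{-R(t,t)/2}\,\psi_k(t)\,d\phi_l(t).$$

This $N\times N$ matrix is diagonal, with diagonal entries at least $c>0$. The matrix $\widehat Q(\psi_k^\sharp,\phi_l^\sharp)$ has rank at most $M$, because each $\phi_l^\sharp$ vanishes on $[0,2/3]$. The Hilbert–Schmidt distance between the two matrices is therefore at least $c\sqrt M$. By (22), it is at most $CN^{2H}\|\mathcal I-\widehat{\mathcal I}\|_2$.

Thus $\|\mathcal I-\widehat{\mathcal I}\|_2^2\ge cM^{1-4H}$, and (21) gives

$$\mathrm{KL}(\widehat p_1\|p_1)\ge cM^{2-8H}.$$

Now let $\mathcal G$ be generated by $W^2|_{[0,2/3]}$ and $(B^2_{k/M})_{k\le M}$. The variances of $\widehat B^2_t$ and $B^2_t$ agree for $t\le2/3$, and differ by at most $CM^{-2H}$ afterwards. So $0<\mathcal K_1\le CM^{-4H}$ for large $M$, and $\mathrm{KL}(\widehat p_1\|p_1)\ge c\,\mathcal K_1^{\theta_1}$. ∎

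### C.4 Case (iii) and Proposition 4

Let $m=1$, and let $\eta$ be small. Use the sampler (6) with every increment inducing except those on the last two cells $I,I'$. By (8), $\mathbb E[B(I)B(I')]\le-c\eta^{2H}$. By (9), the conditional covariance of these two increments is also at most $-c\eta^{2H}$, and by Cauchy–Schwarz it is at least $-C\eta^{2H}$.

The sampler thus raises the covariance of these two increments by an amount of exact order $\eta^{2H}$, and changes no other entry. For the pair $(B^\eta,\widehat B)$, the quantity $\mathcal K_1$ is therefore of exact order $\eta^{4H}$. The independent part of the sampler consists of two steps of variance $O(\eta^{2H})$. So (1) holds with $1/\varrho=2H$, uniformly in $\eta$.

**Case (iii).** Take $dX=dB$ and $X_0\sim\mathcal N(0,1)$. The two laws at time one are centered Gaussians whose variances differ by order $\eta^{2H}$. Their divergence is at least $c\eta^{4H}\ge c\,\mathcal K_1$. This completes the proof of Theorem 3. ∎

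**Proposition 4.** Let $\eta_k=2^{-k^3}$. Choose $f_k\in C_c^\infty(0,1)$ with average one on each of the last two cells of the grid of step $\eta_k$, and vanishing on the other cells. Choose $\gamma_k>0$ with $\gamma_k\|f_k\|_{C^k}\le1$. Let $\beta\in C_c^\infty(-\frac12,\frac12)$ equal one on $[-\frac14,\frac14]$. The equation

$$dX^1=0,\qquad dX^2=\sum_{k\ge1}\gamma_k\,\beta(X^1-k)\,f_k(t)\,dB_t$$

has $C_b^\infty$ coefficients.

Let $X_0^1\sim\mathcal N(0,1)$. Given $X_0^1=x$, let $X_0^2\sim\mathcal N(0,s(x)^2)$, where $s$ is smooth and positive with $s(x)\le\gamma_k\eta_k^H$ for $|x-k|\le1/4$. The density $p_0$ is continuous and strictly positive.

Take the step $\eta_k$ with $k$ large, and condition on $X_0^1=x$ with $|x-k|\le1/4$. Under $B^{\eta_k}$, the variable $X_1^2$ is centered Gaussian with variance at most $C\gamma_k^2\eta_k^{2H}$. Under the sampler, its variance is larger by at least $c\gamma_k^2\eta_k^{2H}$. The conditional divergence is thus bounded below by a positive constant. The chain rule gives

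$$\mathrm{KL}(\widehat p_1\|p_1^{\eta_k})\ge c\,\mathbb P(|X_0^1-k|\le1/4)\ge ce^{-k^2}.$$

On the other hand, $\mathcal K_1^\theta\le C2^{-4H\theta k^3}$. The ratio of the two sides tends to infinity for every $\theta>0$. ∎
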